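# Generalists, specialists and turnover in the cascade of transitions with dense random benefits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When information has a price, an optimal organism uses only some of its available responses, and this repertoire changes through a cascade of transitions as the price falls. We study the size and composition of the repertoire for a large number $n$ of equally likely environments and a dense matrix of independent, identically distributed, nonnegative benefits. Under explicit conditions on the benefit distribution we find three phases: generalists, selected for their average performance; specialists, selected for one exceptional benefit; and an extensive phase. For $n$ responses, unit exponential benefits and price $1/\kappa$, the repertoire has size of order $\sqrt{n\ln n}$ for $\kappa<1/3$, $n^{2\kappa/(1+\kappa)}$ for $1/3<\kappa<1$, and $n$ for $\kappa>1$. We compute the first two prefactors and prove that the third exists. In this example, repertoires at two different prices are asymptotically disjoint in the first phase and asymptotically nested in the second. For proportional numbers of responses and environments, we obtain the phase diagram, away from its boundaries, for a standard family in each extreme value class. We also find the limit law of the coding transition when the benefits have a finite moment of order above four.

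## I. Introduction

A cell gains by matching its response to its environment, and it pays for the information that the match requires. Das, Rao and Iyengar [1] posed this tradeoff as a rate distortion problem. They described how the set of responses in use, the *active set*, changes as the price $1/\kappa$ of information falls. Their explicit solutions concern diagonal benefits, where each response is useful in exactly one environment. In that setting they related the first transition to the three classes of extreme value statistics. With substantial off-diagonal benefits, they observed numerically that responses can also leave the active set.

These results raise three questions about large systems in which every response has some value in every environment. How many responses are used? Which ones? Does a response stay once it has been recruited? The questions are hard because all active responses now compete in all environments.

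Here we answer them for independent random benefits. For $n$ responses, $n$ equally likely environments and unit exponential benefits, our theorems show that the active set $A$ satisfies

$$
|A|\sim
\begin{cases}
\dfrac{\kappa}{\sqrt{1-2\kappa}}\,\sqrt{n\ln n}, & 0<\kappa<\tfrac13,\\[3mm]
\Big(\dfrac{1-\kappa^2}{\kappa}\Big)^{1/(1+\kappa)}n^{2\kappa/(1+\kappa)}, & \tfrac13<\kappa<1,\\[3mm]
\psi\,n, & \kappa>1,
\end{cases}
\tag{1}
$$

in probability, where $\psi>0$ depends only on $\kappa$. In the first phase, any fixed change of $\kappa$ replaces almost the whole repertoire. In the second, almost every response is kept, and the structure of the diagonal model of [1] emerges from a matrix with no distinguished diagonal.

Several earlier works are close to ours. Marzen and DeDeo [2] studied random distortion matrices and argued that the rate distortion function is self-averaging. Caplin, Dean and Leahy [3] characterized active sets, which economists call consideration sets, for given payoffs. Our optimization is also a log-optimal portfolio problem. Laureti, Medo and Zhang [4] studied the size of such portfolios for independent assets in a small-return approximation, and their threshold equation reappears in our first phase. Tikhonov and Monasson [5] analyzed the same concave program by statistical physics methods, with costs tuned so that an extensive number of species survive. Chen and Pittel [6] proved sparsity results for random quadratic programs on the simplex. We know of no earlier derivation of (1).

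The proofs use the cavity idea from spin glass theory [7] and local weak convergence [8]. The main step is to show that, below the extensive phase, the competing responses interact essentially through a single threshold.

## II. Model

There are $n$ equally likely environments $\alpha$ and $m$ responses $i$, where $\ln m/\ln n$ stays between two positive constants. The benefits $E_{i\alpha}$ are independent copies of a variable $E\ge0$ with a fixed continuous distribution. As in [1], the channel $p(i|\alpha)$ maximizes the mean benefit minus $\kappa^{-1}$ times the mutual information. We let $n\to\infty$ and allow $\kappa>0$ to depend on $n$. The average over environments is written $\langle\cdot\rangle$.

Two scales govern the solution. Put $W=e^{\kappa E}$, and choose the level $T$ so that

$$
K:=mn\,\mathbb P(W>T)=\frac TM-1,\qquad M=\mathbb E\min(W,T).
\tag{2}
$$

The first expression decreases continuously in $T$ and the second increases from $0$ to $\infty$, so this defines $K>0$. Set

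$$
a=\frac WM,\qquad y=\min(a,1+K)-1,\qquad \sigma^2=\mathbb Ey^2,\qquad J=\sigma\sqrt n .
$$

Then $\mathbb Ey=0$ and $-1\le y\le K$, so $\sigma^2\le K$. The scale $J$ is the typical fluctuation of a row sum. The scale $K$ measures exceptional entries: we call an entry *large* if $a>1+K$, and on average there are $K$ of them.

The optimal channel is $p(i|\alpha)=p_ia_{i\alpha}/Z_\alpha$, where $Z_\alpha=\sum_ip_ia_{i\alpha}$ and the probability vector $p$ maximizes $\langle\ln Z\rangle$. Optimality is equivalent to [9]

$$
\langle a_i/Z\rangle\le1\ \text{ for all } i,\quad\text{with equality if } p_i>0 .
\tag{3}
$$

The optimal $Z$ is unique by strict concavity. Let $Z^{(i)}$ be the optimum with response $i$ removed. By (3), every optimal $p$ has $p_i>0$ if $\langle a_i/Z^{(i)}\rangle>1$, and $p_i=0$ if $\langle a_i/Z^{(i)}\rangle<1$. Equality has probability zero. Hence, almost surely, the active set $A=\{i:p_i>0\}$ is well defined and

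$$
i\in A\iff\langle a_i/Z^{(i)}\rangle>1,\qquad\qquad i\notin A\ \Rightarrow\ Z=Z^{(i)} .
\tag{4}
$$

We write $u\prec v$ if $u\le v(\ln n)^C$ for a constant $C$, and $u=O_\prec(v)$ if $|u|\prec v$. An event has *high* probability if its probability tends to one. It has *overwhelming* probability if it fails with probability smaller than every power of $1/n$. Asymptotic relations between random quantities hold in probability.

## III. Analysis of the dense cascade

### A. Responses decouple

In the first three subsections we assume that, for some fixed $\varepsilon>0$,

$$
D:=\max(J,K,1)\le n^{-\varepsilon}\min(m,n),
\tag{5}
$$

and we put $\delta=D/n$.

Let each response compete alone against a constant background $b>0$:

$$
x_{i\alpha}=\frac{a_{i\alpha}}b-1,\qquad
q_i(b)=\operatorname*{argmax}_{0\le q\le1}\,\langle\ln(1+qx_i)\rangle,\qquad
d_{i\alpha}=\frac{x_{i\alpha}}{1+q_ix_{i\alpha}} .
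$$

Each $q_i(b)$ decreases continuously from $1$ to $0$, and it is positive exactly when $\langle a_i\rangle>b$. We take $b$ to be the largest solution of $\sum_iq_i(b)=1$. Then

$$
\langle d_i\rangle\le0,\quad\text{with equality if } q_i>0 .
\tag{6}
$$

This includes the case $q_i=1$, since otherwise $b$ could be increased. Both $b$ and $q$ depend only on the *unordered rows*, that is, on the list of values in each row and not on their positions.

**Theorem 1.** *Assume (5), and put $\omega=\delta n^{-\varepsilon/5}$. With high probability, no response with $\langle a_i\rangle\le b-\omega$ is active. If $B$ is a set of responses with $\langle a_i\rangle\ge b+\omega$ that is determined by the unordered rows, then with high probability all but a fraction $n^{-\varepsilon/2}$ of $B$ is active.*

The proof is in Appendices A and B. There we also show that $|b-1|\prec\delta$ and that each row has $O_\prec(1)$ large entries. It remains to locate $b$, and the answer depends on whether $J$ or $K$ is larger.

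### B. The generalist phase

**Theorem 2.** *Assume (5) and $K\le n^{-\varepsilon}J$. Put $N=J\sqrt{2\ln(m/J)}$.*

*(a) If $N\to\infty$, then $|A|\sim N$, and $A$ differs in $o(N)$ elements from the $\lfloor N\rfloor$ responses with the largest sums $\sum_\alpha y_{i\alpha}$.*

*(b) If $N\to t\in(0,\infty)$, then $|A|-1$ converges in law to a Poisson variable of mean $t$.*

*Proof.* In both cases $J\ge1/\ln n$ eventually, so $D\prec J$. By (A3) below, $|y|\le\Lambda J$ with $\Lambda=O(n^{-\varepsilon}+n^{-1/2})$. Let $g_i=J^{-1}\sum_\alpha y_{i\alpha}$. Feller's form of Cramér's theorem [10] states that

$$
\mathbb P(g_i>z)=\bar\Phi(z)\,e^{O(\Lambda(1+z)^3)}\qquad(0\le z\le c/\Lambda),
$$

where $\bar\Phi$ is the normal tail. We use this for $z\le\ln n$. Larger values are negligible by Bernstein's inequality.

Write $b=1+zJ/n$, so that $|z|\prec1$. By Bernstein's inequality, in every row the entries that are not large satisfy $\sum x=O_\prec(J)$ and $\sum x^2=(1+o(1))J^2$. At $q=(\ln n)^C/J$, if this is at most one,

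$$
\sum_\alpha\frac{x_{i\alpha}}{1+qx_{i\alpha}}\le O_\prec(J)-\tfrac12qJ^2+O_\prec(1/q)<0
$$

for large $C$. Hence $q_i\prec1/J$ for all $i$. In a row without large entries we therefore have $q_ix_{i\alpha}=o(1)$ uniformly, and (6) gives

$$
q_i=(1+o(1))\,(g_i-z)_+/J .
$$

With high probability at most $n^{-\varepsilon/2}J$ rows contain a large entry. These rows are negligible, so

$$
\sum_i(g_i-z)_+=(1+o(1))J .
\tag{7}
$$

Put $z_0=\sqrt{2\ln(m/J)}$ and define $z_1\sim z_0$ by $m\bar\Phi(z_1)=N$. Rescale by $\xi_i=z_0(g_i-z_1)$ and $\xi^*=z_0(z-z_1)$. Equation (7) becomes $\sum_i(\xi_i-\xi^*)_+\sim N$, and the window $\omega$ of Theorem 1 has width $o(1)$ in these units. For fixed $s$, the normal tail gives

$$
m\,\mathbb P(\xi_i>s)\sim m\,\mathbb E(\xi_i-s)_+\sim\tfrac12m\,\mathbb E(\xi_i-s)_+^2\sim Ne^{-s}.
$$

If $N\to\infty$, Chebyshev's inequality shows that $\xi^*\to0$ and that $(1+o(1))N$ of the $\xi_i$ exceed it. Theorem 1 gives (a).

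If $N\to t$, the $\xi_i$ converge to a Poisson process of intensity $te^{-s}ds$. For its points in decreasing order, the variables $i(\xi_{(i)}-\xi_{(i+1)})$ are independent unit exponentials. Therefore the sums

$$
\Gamma_j=\sum_{i\le j}(\xi_{(i)}-\xi_{(j+1)})=\sum_{i\le j}i\,(\xi_{(i)}-\xi_{(i+1)})
$$

are the arrival times of a unit Poisson process. In the limit, point $j+1$ lies above $\xi^*$ exactly when $\Gamma_j<t$, and ties have probability zero. Theorem 1 gives (b). ∎

### C. The specialist phase

**Theorem 3.** *Assume (5), $K\to\infty$ and $J\le n^{-\varepsilon}K$. Suppose that, for some $\mu\in[0,\infty)$,*

$$
mn\,\mathbb P(a>sK)/K\to s^{-\mu}\qquad\text{for every } s>0 .
$$

*Put $N=(1+\mu)^{\mu/(1+\mu)}K$, and rank the responses by $\max_\alpha E_{i\alpha}$. Then $|A|\sim N$. Moreover, for any integers $N'\le N$ with $N'\to\infty$, all but $o(N')$ of the first $N'$ responses are active.*

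*Proof.* Fix a small $\zeta>0$ and a much smaller $\zeta'>0$. Call an entry *high* if $a>\zeta'K$. Let $y'=y$ on the other entries and $y'=0$ on the high ones. Then $n|\mathbb Ey'|=O(K^2/m)=o(K)$ and $n\mathbb Ey'^2\le J^2$. By Bennett's inequality [11], a given row violates

$$
\Big|\sum_\alpha y'_{i\alpha}\Big|\le\zeta K,\qquad\sum_\alpha y_{i\alpha}'^2\le\zeta K^2
$$

with probability $O\big((J^2/K^2)^{\zeta/(4\zeta')}\big)$. For small $\zeta'$ this is $O(m^{-2})$, so with high probability all rows obey both bounds. The expected number of high entries that share a row with another high entry is $O(K^2/m)=o(K)$.

Take a trial background $b=1+sK/n$ with $\frac12\le s\le2$. In each row, the entries that are not high satisfy $\sum x=-(s+O(\zeta))K$ and $\sum x^2=O(\zeta)K^2$. Since $x/(1+qx)\le\min(x,1/q)$, a row with $L$ high entries has $q_i\le4L/K$. So rows with no high entry have zero weight, and rows with several have total weight $o(1)$.

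For a row with exactly one high entry $a=XK$, the first-order condition gives

$$
Kq_i=\Big(\frac1s-\frac1X\Big)_++O(\zeta).
\tag{8}
$$

Here $q_i=0$ if $X<1/4$, and the number of entries with $X\ge1/4$ is $O(K)$. By the law of large numbers,

$$
\sum_iq_i=\int_s^\infty X^{-2-\mu}\,dX+O(\zeta)+o(1)=\frac{s^{-1-\mu}}{1+\mu}+O(\zeta)+o(1).
$$

Since $\zeta$ is arbitrary, the true background has $s\to s_*=(1+\mu)^{-1/(1+\mu)}\in(\frac12,2)$.

Now $n(\langle a_i\rangle-1)$ is $O(\zeta)K$ for a row without high entries, and $(X+O(\zeta))K$ for a row with one. Further high entries only increase it. The number of rows whose maximum exceeds $sK$ is $(s^{-\mu}+o(1))K$. Theorem 1 therefore gives $|A|\sim s_*^{-\mu}K=N$.

For fixed $\epsilon'>0$, the same estimates place all of the first $(1-\epsilon')N$ rows above $b+\omega$. Apply Theorem 1 to those among the first $N'$, and let $\epsilon'\to0$. ∎

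The weights (8) have the form "a constant minus the reciprocal of $e^{\kappa E}$" found in [1] for diagonal benefits.

### D. The extensive phase

Let $w(u)=\inf\{x:\mathbb P(W>x)\le u\}$. The next hypothesis says that a few responses dominate the sum $\sum_iW_{i\alpha}$ in each environment, as in the frozen phase of the random energy model [12].

**Theorem 4.** *Let $m/n\to\rho\in(0,\infty)$. Suppose that, for some constants $\theta>1$ and $C$,*

$$
\frac{w(u')}{w(u)}\le C\Big(\frac u{u'}\Big)^\theta
\qquad\text{whenever }\ \frac1n\le u\le\frac{(\ln n)^2}n,\quad u\le u'<1 .
\tag{9}
$$

*Then $n/|A|$ is bounded in probability. If also $w(x/n)/w(1/n)\to x^{-1/\mu}$ for all $x>0$, with $0<\mu<1$, then $|A|/n$ converges to a constant $\psi(\mu,\rho)>0$ that depends only on $\mu$ and $\rho$.*

The proof is in Appendix C.

### E. Exits from the active set

From now on $m/n\to\rho\in(0,\infty)$.

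**Corollary 5.** *Suppose $\mathbb Ee^{3\kappa_0E}<\infty$. For fixed $\kappa\in(0,\kappa_0)$,*

$$
|A(\kappa)|\sim\frac{\sqrt{\operatorname{Var}W}}{\mathbb EW}\,\sqrt{n\ln n}.
$$

*For fixed distinct $\kappa_1,\kappa_2\in(0,\kappa_0)$, we have $|A(\kappa_1)\cap A(\kappa_2)|=o(\sqrt{n\ln n})$.*

*Proof.* Since $T\ge K$, equation (2) and Markov's inequality give $K=O(n^{2/(1+3\kappa_0/\kappa)})$. This exponent is below $1/2$. Also $\min(W,T)\to W$ in $L^2$, so Theorem 2 gives the size.

Let $g_i$ and $g_i'$ be the normalized row sums at $\kappa_1$ and $\kappa_2$. Their correlation tends to some $c_{12}\in[0,1)$, because $e^{\kappa_1E}$ and $e^{\kappa_2E}$ are not affinely related. Both thresholds are asymptotic to $\sqrt{\ln n}$. By Bernstein's inequality for $g_i+g_i'$, the expected number of rows above both is at most $n^{1-1/(1+c_{12})+o(1)}=o(\sqrt n)$. ∎

Subdividing an interval of $\kappa$ shows that the number of exits in any fixed subinterval of $(0,\kappa_0)$, divided by the size of the repertoire, tends to infinity.

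The specialist phase behaves in the opposite way, because its ranking does not depend on $\kappa$. If Theorem 3 applies at $\kappa_1$ and $\kappa_2$ with $N_1\le N_2$, then all but $o(N_1)$ members of $A(\kappa_1)$ belong to $A(\kappa_2)$.

## IV. The coding transition and the extreme value classes

The coding transition $\kappa^*$ is the largest $\kappa$ at which a single response is optimal.

**Corollary 6.** *If $m/n\to\rho$ and $E$ has a finite moment of some order $\nu>4$, then $\kappa^*\sqrt{2\operatorname{Var}(E)\,n\ln n}$ converges in law to a unit exponential variable.*

*Proof.* Take $\kappa=t/\sqrt{2\operatorname{Var}(E)\,n\ln n}$. If $K>n^{-\varepsilon}$, then $T>1+n^{-\varepsilon}$, and (2) gives $K=O(n^{2-\nu/2+\varepsilon\nu})$. For small $\varepsilon$ this is a contradiction, so $K\le n^{-\varepsilon}$.

Thus $T\le2M$. Since $W\to1$ in probability, this forces $M\to1$. The variable $(\min(W,T)-1)/\kappa$ is at most $3E$ and tends to $E$ in probability. Hence $\sigma^2\sim\kappa^2\operatorname{Var}E$ and $N\to t$. Theorem 2(b) gives $\mathbb P(|A|=1)\to e^{-t}$.

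By (3), response $r$ alone is optimal if and only if $\langle e^{\kappa(E_i-E_r)}\rangle\le1$ for all $i$. By convexity, this holds on an interval of $\kappa$ starting at $0$. So $\{|A|=1\}=\{\kappa\le\kappa^*\}$ almost surely. ∎

The first transition is thus the same for all these distributions. The extreme value classes separate later in the cascade.

### A. Three classes of benefits

**(i) Bounded distributions.** Let $\mathbb P(E>1-x)=x^\beta$ for $0\le x\le1$, and let $\kappa=n^s$ with $s>0$. For $j=1,2$ we have $\mathbb EW^j\sim e^{j\kappa}\,\Gamma(1+\beta)(j\kappa)^{-\beta}$.

If $s<1/\beta$, then $K\le e^\kappa/\mathbb EW=O(\kappa^\beta)$. Truncation at $T$ affects an event of probability $o(\kappa^{-\beta})$, so it leaves these moments asymptotically unchanged. Theorem 2 gives

$$
|A|\sim\Big[\frac{(1-\beta s)\,(\kappa/2)^\beta}{\Gamma(1+\beta)}\;n\ln n\Big]^{1/2}.
$$

If $s\ge1/\beta$, then $\ln[w(u)/w(u')]\ge(u'/u)^{1/\beta}-1$ for $u\ge1/n$. So (9) holds and the repertoire is extensive.

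**(ii) Unbounded distributions with light tails.** Let $\mathbb P(E>x)=e^{-x^\gamma}$ and $\kappa=t(\ln n)^{1-1/\gamma}$. The level $E=z(\ln n)^{1/\gamma}$ is exceeded with probability $n^{-z^\gamma}$, and it corresponds to $W=n^{tz}$.

First let $t<\max(1,\gamma)$. Put $\phi=\max_{0\le z\le1}(tz-z^\gamma)$, and let $z_*\in(1,2^{1/\gamma})$ be the root of $2-z^\gamma=tz-\phi$. The maximum defining $\phi$ is unchanged when the range is extended slightly past $z_*$. For $\gamma>1$ this follows from concavity. For $\gamma\le1$ it follows from convexity and $tz_*-z_*^\gamma=2-2z_*^\gamma<0$.

Laplace's method in (2) now gives $T=n^{tz_*+o(1)}$, $M=n^{\phi+o(1)}$, $K=n^{k+o(1)}$ and $J=n^{j+o(1)}$, where

$$
k=2-z_*^\gamma,\qquad j=\tfrac12-\phi+\tfrac12\max_{0\le z\le z_*}(2tz-z^\gamma).
$$

When $j=\frac12$, the lower bound on $J$ comes from (A3). Condition (5) holds because $k<1$ and $J^2\le nK$. Theorem 2 applies if $j>k$, and Theorem 3 applies with $\mu=\gamma z_*^{\gamma-1}/t$ if $k>j$.

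Both cases occur for every $\gamma$. As $t\to0$, we have $j\to\frac12$ and $k\to0$. For $t$ near $\max(1,\gamma)$, the maximum in $j$ is attained at $z_*$, so $j=(3k-1)/2<k$.

Now let $t>\max(1,\gamma)$. For $0\le x'\le x$,

$$
x^{1/\gamma}-x'^{1/\gamma}\ge\min(1,1/\gamma)\,x^{1/\gamma-1}(x-x').
$$

Taking $x=\ln(1/u)$ and $x'=\ln(1/u')$ gives (9). Theorem 4 applies with $\mu=\gamma/t$.

For $\gamma=1$ and $\kappa<1$, we have $M\to1/(1-\kappa)$, $\mu=1/\kappa$ and $K\sim(1-\kappa)^{1/(1+\kappa)}(mn)^{\kappa/(1+\kappa)}$. For $\kappa<\frac12$, we also have $\sigma^2\to\kappa^2/(1-2\kappa)$. Together with the extensive case, this proves (1).

For the Gaussian tail $\gamma=2$, put $t_1=(1-2^{-1/2})^{1/2}$. Then

$$
\frac{\ln|A|}{\ln n}\to
\begin{cases}
\frac12+\frac14t^2,& 0<t<t_1,\\[1mm]
t\sqrt{2+t^2/2}-\frac34t^2,& t_1<t<2,\\[1mm]
1,& t>2 .
\end{cases}
$$

**(iii) Power law distributions.** Let $\mathbb P(E>x)=x^{-\nu}$ for $x\ge1$, and let $\kappa=n^{-s}$.

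Suppose $s>1/\nu$. Equation (2) reads $K=mn(\kappa/\ln T)^\nu$, so $K=O(1+n^{2-\nu s})$. Then $(1+K)\kappa^\nu\to0$, which gives $M\to1$. If $s<2/\nu$, it follows that $K=n^{2-\nu s+o(1)}$ and $\mu=0$. Splitting the second moment at $E=1/\kappa$, and using (A3), we get

$$
c\,n^{1/2-s}\le J\prec n^{1/2-s}+(1+K)\,n^{(1-\nu s)/2}.
$$

If $2-\nu s>\max(\frac12-s,0)$, Theorem 3 gives $n^{2-\nu s+o(1)}$ specialists. If $\frac12-s>\max(2-\nu s,0)$, Theorem 2 gives $n^{1/2-s+o(1)}$ generalists. The second range is nonempty exactly when $\nu>4$.

If $s<1/\nu$, then $\ln[w(u)/w(u')]\ge n^c\min(1,\ln(u'/u))$ in the range of (9). So (9) holds and the repertoire is extensive.

### B. Discussion

For these families, the phases appear in the following order as information becomes cheaper.

| Benefit distribution | Sequence of phases |
|---|---|
| Bounded | generalist, extensive |
| Tail $e^{-x^\gamma}$, or power law with $\nu>4$ | generalist, specialist, extensive |
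| Power law with $\nu\le4$ | specialist, extensive |

The change from generalists to specialists cannot be read off from a typical row. For exponential benefits, a row sum stops being Gaussian at $\kappa=1/2$, yet nothing happens in (1) at that point. The change comes at $\kappa=1/3$, where the rare rows with one exceptional entry become numerous enough to carry all the weight.

## V. Conclusion

For dense independent benefits, the cascade is not in general a process of accumulation. Generalists are continually replaced, while specialists are retained. Below the extensive phase, the two scales $J$ and $K$ decide which kind is used and how many.

We have not determined the size of the repertoire on the boundaries of the specialist phase, and we have no closed form for $\psi$. Our proofs also use the equal frequencies of the environments, and unequal frequencies remain open.

## VI. Appendix

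### A. Estimates for the decoupled problem

Assume (5). Let $L_i$ be the number of large entries in row $i$. By Bernstein's inequality, with overwhelming probability and for all $i$,

$$
\Big|\sum_\alpha y_{i\alpha}\Big|\prec D,\qquad\sum_\alpha y_{i\alpha}^2\prec D^2,\qquad L_i\prec1,\qquad\sum_iL_i\prec D .
\tag{A1}
$$

Fix $e_1<e_2$ such that both types of entry, $E\le e_1$ and $E\ge e_2$, have positive probability. With overwhelming probability, every row has at least $cn$ entries of each type. Put $c_0=(e_2-e_1)/(e_2+e_1)$. For every level $B\ge1$, all entries of one of the two types satisfy

$$
|W/B-1|\ge c_0(1-1/B).
\tag{A2}
$$

Indeed, if $\ln B\ge\kappa(e_1+e_2)/2$, the first type has $W/B\le B^{-c_0}\le1-c_0(1-1/B)$. Otherwise the second type has $W/B\ge B^{c_0}\ge1+c_0(1-1/B)$.

Whenever $\mathbb P(W>T)\to0$, we eventually have $T\ge e^{\kappa e_2}$, so (A2) also applies to $\min(W,T)$. Taking $B=M$ and $\ell_0=1-1/M$ gives

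$$
y\ge-\ell_0,\qquad\mathbb P(|y|\ge c_0\ell_0)\ge c,\qquad\sigma\ge c'\ell_0\ge c''\min(\kappa,1).
\tag{A3}
$$

Let $\ell=(1-1/(bM))_+$, so that $x_{i\alpha}\ge-\ell$.

**Lemma 1.** *On an event of overwhelming probability that depends only on the unordered rows, for all $i$,*

$$
|b-1|\prec\delta,\qquad q_i\langle d_i^2\rangle\prec\delta,\qquad\langle d_i^2\rangle\prec n\delta^2,\qquad q_i\ell\prec\sqrt\delta,\qquad\ell\prec\sqrt n\,\delta .
$$

*Proof.* Write $\sum'$ for a sum over the entries of a row that are not large. For a trial value $b=1+s/n$ with $|s|\prec D$, (A1) gives

$$
b\sum{}'x=-s+O_\prec(D),\qquad\sum{}'x^2\prec D^2,
$$

with logarithmic factors that do not depend on $s$.

Take $s=D(\ln n)^C$ with $C$ large. If $q_i>0$, then $0\le\sum_\alpha d_{i\alpha}\le L_i/q_i-s/2$. Hence $\sum q_i\le2\sum L_i/s<1$.

Next take $s=-D(\ln n)^C$. For $q\le\frac12$ we have $x/(1+qx)\ge x-2qx^2$. So the objective of every row is still increasing at $q=1/(2D)$, and $\sum q_i\ge m/(2D)>1$. Together these give $|b-1|\prec\delta$.

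Now use the true $b$. A large entry with $x\le0$ has $|x|\prec\delta$, and we include it in $\sum'$. Let $P_i\ge0$ be the sum of $d_{i\alpha}$ over the remaining large entries. If $q_i\ge1/(2D)$, then $P_i\le L_i/q_i\prec D$. Otherwise (6) gives

$$
P_i\le\Big|\sum{}'x\Big|+2q_i\sum{}'x^2\prec D .
$$

For $q_i>0$, the identity $x-d=q_ixd$ and (6) give $q_i\sum'xd=\sum'x+P_i\prec D$. On the remaining large entries, $q_i\sum d^2\le P_i$. Therefore

$$
q_i\sum_\alpha\min(x_{i\alpha}^2,d_{i\alpha}^2)\prec D .
$$

By (A2), at least $cn$ entries of each row have $\min(|x|,|d|)\ge c_0\ell/2$. Hence $q_i\ell^2\prec\delta$, and so $q_i\ell\prec\sqrt\delta$.

In particular $1+q_ix\ge\frac12$ and $|d|\le2|x|$. This gives $q_i\langle d_i^2\rangle\prec\delta$ and $\sum_\alpha d_{i\alpha}^2\le4\sum'x^2+P_i^2\prec D^2$. Finally, $\ell^2=O(\langle d_i^2\rangle)$ by (A2). ∎

### B. Proof of Theorem 1

We first show that the true optimum neglects no environment. Put $\eta=n^{-\varepsilon/4}$, so that $\eta\ge\delta^{1/4}$.

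**Lemma 2.** *With overwhelming probability, $\min_\alpha Z_\alpha\ge1-O_\prec(\eta)$. The same holds for every $Z^{(i)}$.*

*Proof.* Fix $\alpha$, and let $p$ be optimal for the problem without environment $\alpha$. Comparing the two optimization problems shows that

$$
Z_\alpha\ge Z_\alpha(p)\ge1+p\cdot y_\alpha ,
$$

where the column $y_\alpha$ is independent of $p$. We must show that $p$ is well spread out.

By Bernstein's inequality and $\sigma^2\le K$, the uniform mixture of all rows is at least $1-O_\prec(\eta^2)$ in every column. Averaging (3) over $i$ shows that the mean of $1/Z_\beta(p)$ over $\beta\ne\alpha$ is at most $1+O_\prec(\eta^2)$.

All but a fraction $O_\prec(\delta)$ of the columns contain no large entry, and in these $Z_\beta(p)=1+p\cdot y_\beta$. Since $e^{1-z}\le1/z$ and $e^{-p\cdot y_\beta}\le e$, the mean of $e^{-p\cdot y_\beta}$ is also at most $1+O_\prec(\eta^2)$.

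This empirical mean is within $O_\prec(\eta^2)$ of its expectation, uniformly over all probability vectors $p$. To see this, note that $e^{-z}$ is bounded and Lipschitz on $[-1,\infty)$. The symmetrization and contraction inequalities [11] bound the expected supremum of the deviation by a constant times

$$
\mathbb E\max_i\Big|\frac1{n-1}\sum_{\beta\ne\alpha}\pm\,y_{i\beta}\Big|\prec\sqrt{K/n}+D/n ,
$$

where the signs are independent and uniform. The bounded differences inequality adds $O_\prec(n^{-1/2})$.

Put $\chi(z)=e^{-z}-1+z\ge0$. For a fresh column, the expectation of $e^{-p\cdot y}$ is $\prod_i(1+\mathbb E\chi(p_iy))$. So, with overwhelming probability,

$$
\sum_i\mathbb E\chi(p_iy)\le\eta_1^2,\qquad\eta_1=\eta(\ln n)^C .
$$

By (A3), this forces $p_i\ell_0=O(\eta_1)$ for all $i$. Thus $p_iy/\eta_1$ is bounded below by a constant. Since $\chi(z)/z^2$ is positive and decreasing, it follows that $\chi(p_iy/\eta_1)\le C'\eta_1^{-2}\chi(p_iy)$.

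Consequently $\mathbb E\,e^{-p\cdot y_\alpha/\eta_1}\le e^{C'}$, given $p$. Markov's inequality gives $p\cdot y_\alpha\ge-\eta_1(\ln n)^2$ with overwhelming probability. Removing one row changes nothing in this argument. ∎

We now condition on unordered rows that satisfy Lemma 1. The numbers $b$ and $q_i$ are then fixed, and the rows are arranged by independent uniform permutations.

We use two known facts about a uniform permutation $\pi$ and an $n\times n$ array $h$ with mean $\bar h$ and mean square $V$. The statistic $X=\langle h(\alpha,\pi(\alpha))\rangle$ has mean $\bar h$ and variance at most $V/(n-1)$ [13]. If $|h|\le H$, then [14]

$$
\mathbb P(|X-\bar h|\ge t)\le4\exp\Big(-\frac{c\,nt^2}{V+Ht}\Big).
$$

If only $h\le H$ is known, replace $h$ by $\max(h,-H)$, which raises the mean by at most $V/H$. For any $\eta'\ge\sqrt\delta$, this gives

$$
V\prec n\delta^3,\quad h\prec n\delta\eta'\quad\Longrightarrow\quad X\le\bar h+O_\prec(\delta\eta')
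\tag{B1}
$$

with overwhelming probability.

The next lemma shows that $q$ nearly satisfies (3). Put $S_\alpha=\sum_jq_jx_{j\alpha}$ and $\hat\lambda=1/(1+S)$.

**Lemma 3.** *With high probability, $\hat\lambda\le2$ and*

$$
\langle(\hat\lambda-1)^2\rangle\prec\delta,\qquad|\langle\hat\lambda\rangle-1|\prec\delta^{3/2},\qquad\max_i\langle(1+x_i)\hat\lambda\rangle\le1+O_\prec(\delta^{3/2}).
$$

*Proof.* Write $S=\sum_jq_jd_j+\sum_jq_j(x_j-d_j)$. At a fixed $\alpha$, the first sum has independent centered terms, bounded below by $-O_\prec(\sqrt\delta)$. Their total variance is $\sum_jq_j^2\langle d_j^2\rangle\prec\delta$. The terms of the second sum are nonnegative and satisfy $\min(q_j(x_j-d_j),1)\le4q_j^2d_j^2$.

Hence $\mathbb E\min(S_\alpha^2,1)\prec\delta$. The one-sided Bernstein inequality also gives $S_\alpha\ge-O_\prec(\sqrt\delta)$ with overwhelming probability. With Markov's inequality, these prove the first two claims.

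Fix $i$ and let $Y=S-q_ix_i$. The same lower bound holds for $Y$, and $\min(|Y|,1)\le\min(|S|,1)+2|q_id_i|$. So with high probability, simultaneously for all $i$,

$$
\min_\alpha Y_\alpha\ge-O_\prec(\sqrt\delta),\qquad\langle\min(Y^2,1)\rangle\prec\delta .
\tag{B2}
$$

The vector $Y$ is independent of the order of row $i$. Condition on a $Y$ that satisfies (B2). Then $R_i:=\langle x_i\hat\lambda\rangle$ equals $\langle d_i\rangle$ plus the permutation statistic of

$$
h(\alpha,\beta)=-\frac{d_{i\beta}\,Y_\alpha}{1+q_ix_{i\beta}+Y_\alpha}.
$$

We have $|h|\le2|d_{i\beta}|\min(|Y_\alpha|,1)$, so $V\prec n\delta^3$. For $d_{i\beta}>0$, the bounds $d_{i\beta}\prec n\delta$ and (B2) give $h\prec n\delta^{3/2}$. For $d_{i\beta}<0$, we have $h\le4\ell\prec n\delta^{3/2}$, because $\delta\ge1/n$.

To compute the mean, put $\tilde Y=Y/(1+Y)$. Then

$$
\Big|\frac Y{1+q_ix+Y}-\tilde Y\Big|\le2|\tilde Y|\,|q_id| .
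$$

Since $\langle|\tilde Y|\rangle\prec\sqrt\delta$ and $q_i\langle d_i^2\rangle\prec\delta$, the conditional mean of $R_i$ is

$$
\langle d_i\rangle\big(1-\langle\tilde Y\rangle\big)+O_\prec(\delta^{3/2}).
$$

By (6) and (B1), $R_i\prec\delta^{3/2}$ for all $i$ with high probability.

If $q_i>0$, then $\langle d_i\rangle=0$, and the variance bound shows that $|R_i|$ has conditional mean $O_\prec(\delta^{3/2})$. By Markov's inequality, $\sum_iq_i|R_i|\prec\delta^{3/2}$ with high probability. The identities

$$
\sum_iq_iR_i=1-\langle\hat\lambda\rangle,\qquad\langle(1+x_i)\hat\lambda\rangle=\langle\hat\lambda\rangle+R_i
$$

finish the proof. ∎

*Comparison with the optimum.* Let $Z'$ be $Z$, or $Z^{(i)}$ for some $i$ with $q_i=0$, and put $\lambda=b/Z'$. We claim that on the events of Lemmas 2 and 3,

$$
\max_\alpha\lambda_\alpha\le1+O_\prec(\eta),\qquad\langle(\lambda-1)^2\rangle\prec\delta,\qquad|\langle\lambda\rangle-1|\prec\delta^{5/4}.
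\tag{B3}
$$

The first bound is Lemma 2. For the others, put $\tau=\lambda/\hat\lambda$. Averaging (3) with weights $q$ gives $\langle\tau\rangle\le1$. Averaging the last bound of Lemma 3 with the optimal weights gives $\langle1/\tau\rangle\le1+O_\prec(\delta^{3/2})$.

Hence $\Delta=\tau+1/\tau-2\ge0$ has mean $O_\prec(\delta^{3/2})$, and $|\langle\tau\rangle-1|\prec\delta^{3/2}$. Since $(\lambda-\hat\lambda)^2=\lambda\hat\lambda\Delta\le4\Delta$, the second bound follows. For the third, write

$$
\lambda-\hat\lambda=(\tau-1)+(\tau-1)(\hat\lambda-1),
$$

and use $|\tau-1|\le\sqrt\Delta+\Delta$, $|\hat\lambda-1|\le1$ and the Cauchy–Schwarz inequality.

*Testing one response.* Take $\lambda=b/Z^{(i)}$, which is independent of the order of row $i$. By (4), response $i$ is active if and only if

$$
(\langle\lambda\rangle-1)+\langle x_i\rangle+\langle x_i(\lambda-1)\rangle>0 .
\tag{B4}
$$

Condition on a $\lambda$ that satisfies (B3).

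If $\langle a_i\rangle\le b-\omega$, then $q_i=0$ and $x_i=d_i$. The array $x_{i\beta}(\lambda_\alpha-1)$ satisfies the hypotheses of (B1) with $\eta'=\eta$. So the left side of (B4) is at most $\langle x_i\rangle\langle\lambda\rangle+O_\prec(\delta\eta)<0$ with overwhelming probability. With high probability (B3) holds for all these $i$ at once, and a union bound proves the first assertion.

If $\langle a_i\rangle\ge b+\omega$, then $x_i-d_i\ge0$ has mean $\langle x_i\rangle$. Hence

$$
\frac1n\Big(\sum_\alpha x_{i\alpha}^2\Big)^{1/2}\prec\delta+\langle x_i\rangle .
$$

The left side of (B4) has mean at least $\langle x_i\rangle/2$ and variance $O_\prec\big(\delta(\delta+\langle x_i\rangle)^2\big)$. By Chebyshev's inequality, the probability that $i$ is inactive while $b/Z^{(i)}$ satisfies (B3) is $O_\prec(n^{-3\varepsilon/5})$.

An inactive $i$ has $Z^{(i)}=Z$, and $b/Z$ satisfies (B3) with high probability. Markov's inequality for the number of inactive members of $B$ proves the second assertion. ∎

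### C. Proof of Theorem 4

Rescaling a column does not change the active set, so we work with $r_{i\alpha}=W_{i\alpha}/\max_jW_{j\alpha}$. The ranked entries of a column have the law of $r_{(l)}=w(U_l)/w(U_1)$, where $U_1<\dots<U_m$ are uniform order statistics.

With overwhelming probability $U_1\le(\ln n)^2/n$, and then (9) gives $r_{(l)}\le C(\max(U_1,1/n)/U_l)^\theta$. By Cauchy–Schwarz and the moments of the beta distribution, this bound has mean $O(l^{-\theta})$ for $l>4\theta$. Thus

$$
\epsilon_L:=\limsup_n\,\mathbb E\sum_{l>L}r_{(l)}\to0\qquad(L\to\infty).
\tag{C1}
$$

*The weights have exponential tails.* Normalize the optimum by $\sum p_i=n$. Put $Z_\alpha=\sum_ip_ir_{i\alpha}$ and $\lambda=1/Z$. Condition (3) reads $\sum_\alpha r_{i\alpha}\lambda_\alpha\le1$, with equality on $A$. Every column contains a $1$, so $\lambda\le1$. Also $r_{i\alpha}\lambda_\alpha\le1/p_i$.

Hence $p_i\ge P$ implies $\sum_\alpha\min(1,Pr_{i\alpha})\ge P$. The terms of this sum are independent and lie in $[0,1]$. By (C1), their total mean is at most $P/2$ once $P$ exceeds a constant. Chernoff's bound then gives $\mathbb P(p_i\ge P)\le e^{-P/6}$.

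So $\mathbb E\|p\|_2^2=O(n)$. Since $|A|\ge n^2/\|p\|_2^2$, the first assertion follows.

*The solution is local.* Keep the $L$ largest entries of each column, and then erase every row that has more than $L'$ kept entries. Call the result $r'$, and let $R_i=\sum_\alpha(r_{i\alpha}-r'_{i\alpha})$. The number of kept entries in a row is binomial with mean $Ln/m$. By this and (C1), $\limsup_n\mathbb ER_i^2$ is arbitrarily small if we take $L$ and then $L'$ large.

Let $\mathcal L(z)=\ln z$ for $z\ge1$ and $\mathcal L(z)=z-1$ for $z<1$. This function is concave, with $0<\mathcal L'\le1$ and $|\mathcal L''|\le1$. For $u\ge0$ put

$$
\Psi(u)=\sum_\alpha\mathcal L\Big(\sum_iu_ir'_{i\alpha}\Big)-\sum_iu_i,\qquad\Psi^*=\sum_\alpha\mathcal L(Z_\alpha)-n .
$$

Then $\Psi(p)\ge\Psi^*-\|p\|_2\|R\|_2$, and $\nabla\Psi$ is $LL'$-Lipschitz.

Run projected gradient ascent from $u^0=0$ with step $1/(LL')$. The values $\Psi(u^k)$ increase, and each step satisfies the standard inequality

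$$
\Psi(p)-\Psi(u^{k+1})\le\tfrac12LL'\big(\|p-u^k\|_2^2-\|p-u^{k+1}\|_2^2\big).
$$

Summing gives

$$
\Psi^*-\Psi(u^k)\le\|p\|_2\|R\|_2+\frac{LL'\|p\|_2^2}{2k}.
$$

Put $Z'_\alpha=\sum_iu^k_ir'_{i\alpha}$ and $\lambda'=\mathcal L'(Z')$. Since $\sum\lambda_\alpha Z_\alpha=n$ and $\sum\lambda_\alpha Z'_\alpha\le\sum u_i^k$,

$$
\Psi^*-\Psi(u^k)\ge\sum_\alpha\big[\mathcal L(Z_\alpha)+\lambda_\alpha(Z'_\alpha-Z_\alpha)-\mathcal L(Z'_\alpha)\big]\ge\tfrac12\sum_\alpha(\lambda_\alpha-\lambda'_\alpha)^2 .
$$

Thus $\limsup_n\mathbb E\langle(\lambda-\lambda')^2\rangle$ is arbitrarily small for suitable fixed $L$, $L'$ and $k$.

Put $\tilde a=W/w(1/n)$, $H_\alpha=\max_i\tilde a_{i\alpha}$ and $v_\alpha=\lambda_\alpha/H_\alpha$. Join each column to its $L$ best rows. These rows are uniformly random and independent of the ranked values. The ranked values converge in law to $(\Gamma_l/\rho)^{-1/\mu}$, where the $\Gamma_l$ are the arrival times of a unit Poisson process.

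The neighborhoods of two fixed columns therefore converge to independent marked branching trees. In these trees, each row has a Poisson number of further columns, with mean $L/\rho$. The quantity $\lambda'_\alpha/H_\alpha$ is a continuous function of the marks in a neighborhood of bounded radius. So its empirical distribution converges in probability to a deterministic law.

Since the approximation is arbitrarily accurate, the empirical distribution of $v$ also converges, to a law $Q$ that depends only on $\mu$ and $\rho$. The bound $v\le1/H$ shows that $Q$ has a finite moment of order $\mu$.

*Counting active responses.* Let $v^{(1)}$ be the vector obtained without row $1$, and $v^\circ$ the vector obtained without rows $1$ and $2$. By (4), row $1$ is active if and only if $\sum_\alpha\tilde a_{1\alpha}v^{(1)}_\alpha>1$.

Deleting a row changes the local approximation in a number of columns that is bounded in probability. Hence $\langle\min(1,|v^{(1)}-v^\circ|)\rangle\to0$. Row $1$ is independent of both vectors. Its entries above any fixed $s>0$ are bounded in probability, in both number and size, and they sit at uniformly random positions.

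The entries below $s$ are negligible for either vector as $s\to0$. Indeed, columns in which row $1$ is not among the $L$ best contribute at most $O(\epsilon_L)+o(1)$ in mean. For fixed $L$, the limiting probability that row $1$ is among the $L$ best of some column with an entry below $s$ tends to zero with $s$.

We may therefore replace $v^{(1)}$ by $v^\circ$, and likewise for row $2$. Given $v^\circ$, the two sums are independent, and each converges in law to

$$
\Sigma=\sum_{l\ge1}\Gamma_l^{-1/\mu}v_l ,
$$

where the $v_l$ are independent with law $Q$. This is a constant multiple of a positive $\mu$-stable variable, so it has no atom at $1$.

Hence $\mathbb P(1\in A)\to\mathbb P(\Sigma>1)$ and $\mathbb P(1,2\in A)\to\mathbb P(\Sigma>1)^2$. Chebyshev's inequality gives

$$
|A|/n\to\psi(\mu,\rho)=\rho\,\mathbb P(\Sigma>1),
$$

which is positive by the first assertion. ∎

## References

[1] S. G. Das, M. Rao and G. Iyengar, *Cascade of transitions in molecular information theory*, arXiv:1804.03827.

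[2] S. Marzen and S. DeDeo, *Weak universality in sensory tradeoffs*, arXiv:1606.04057; *The evolution of lossy compression*, arXiv:1506.06138.

[3] A. Caplin, M. Dean and J. Leahy, Rev. Econ. Stud. **86**, 1061 (2019).

[4] P. Laureti, M. Medo and Y.-C. Zhang, *Analysis of Kelly-optimal portfolios*, arXiv:0712.2771.

[5] M. Tikhonov and R. Monasson, Phys. Rev. Lett. **118**, 048103 (2017).

[6] X. Chen and B. Pittel, *On sparsity of the solution to a random quadratic optimization problem*, arXiv:1802.09446.

[7] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[8] D. Aldous and J. M. Steele, *The objective method*, in *Probability on Discrete Structures* (Springer, 2004).

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Chapters 10 and 16.

[10] W. Feller, Trans. Amer. Math. Soc. **54**, 361 (1943).

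[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[12] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[13] W. Hoeffding, Ann. Math. Statist. **22**, 558 (1951).

[14] B. Bercu, B. Delyon and E. Rio, *Concentration Inequalities for Sums and Martingales* (Springer, 2015), Chapter 4.
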